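# The Exact Regret of Thompson Sampling for Budgeted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted Thompson Sampling (BTS) plays a bandit with random costs by drawing a mean reward and a mean cost for every arm and pulling the arm with the best ratio. Xia et al. [2015] bounded its regret by $O(\ln B)$, where $B$ is the budget, when rewards are independent of costs. We analyze the unmodified algorithm for arbitrary joint distributions on $[0,1]^2$. If the reward–cost covariance of the best arm exceeds an explicit negative threshold, the regret equals $\Lambda(\ln B-\frac12\ln\ln B)+O(1)$, with an error of $O(\ln\ln B)$ in boundary cases. For independent Bernoulli arms, $\Lambda$ is the smallest constant that a consistent policy can attain. The threshold is sharp: below it the regret is $B^{1-\kappa+o(1)}$, for an exponent $\kappa\in(\frac12,1)$ that we identify. The same proof shows that a variant with a joint posterior has logarithmic regret under every form of dependence.

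## 1 Introduction

In the multi-armed bandit (MAB) problem, a player must find the best of several unknown distributions while collecting rewards from them. The regret of a consistent policy grows at least logarithmically, with a constant given by Kullback–Leibler (KL) divergences [Lai and Robbins, 1985; Burnetas and Katehakis, 1996].

In *budgeted MAB*, each pull also has a cost, and play ends when a budget $B$ is spent. Logarithmic regret was obtained for fixed costs in [Tran-Thanh et al., 2012] and for random costs in [Ding et al., 2013]. The sharpest result we know for random costs concerns KL-UCB-SC [Watanabe et al., 2017], which attains the optimal coefficient of $\ln B$ for independent Bernoulli rewards and costs. That optimality is of first order only. Dependent rewards and costs are allowed in [Cayci et al., 2020; Heyden et al., 2023], whose confidence-bound policies have logarithmic regret with constants that are not sharp.

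Thompson sampling [Thompson, 1933] is asymptotically optimal for classical Bernoulli bandits [Kaufmann et al., 2012; Agrawal and Goyal, 2013], and for a budgeted problem with known costs [Luedtke et al., 2019]. For unknown random costs, Xia et al. [2015] introduced BTS. Assuming that rewards are independent of costs, their main theorem gives, for each fixed $\gamma\in(0,1)$ and in the notation of Section 2,

$$\text{Regret}\le\sum_{i=2}^K\frac{2(1+\rho_1)^2}{\gamma^2\mu_i^c\Delta_i}\ln B+O(1).\tag{1}$$

This leaves two questions. (i) What is the true regret of BTS? (ii) What happens when rewards and costs are dependent? Xia et al. list the second as future work. We answer both.

*Theoretical analysis:* We replace (1) by an equality. Its leading constant is less than a quarter of that in (1) and is optimal for independent Bernoulli arms. Outside boundary cases its second term is negative and its remainder is bounded, which goes beyond the first-order optimality of KL-UCB-SC. We also replace independence by a closed-form condition on the best arm alone. When the inequality in this condition is reversed, the regret is polynomial, and we find its exponent.

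*Algorithm:* The polynomial regime disappears if the two Beta posteriors are replaced by one Dirichlet posterior on reward–cost pairs. This adapts the multinomial sampler of [Riou and Honda, 2020], and our proof covers both algorithms at once.

Several ideas come from earlier work. Bounding the wait between pulls by a geometric variable is due to Agrawal and Goyal [2012; 2013]. A negative $\ln\ln$ term appears for classical bandits in [Honda and Takemura, 2015]. Approximating a smooth statistic by a random walk is the method of nonlinear renewal theory [Lai and Siegmund, 1977]. Honda and Takemura [2014] showed that some priors give Gaussian Thompson sampling polynomial regret. Fan and Glynn [2021] showed that optimized policies are fragile under misspecification, through an unlucky start of the best arm, with exponents that are ratios of divergences. Our $\kappa$ has that form. To our knowledge, the expansion, the threshold and the exponent for BTS are new.

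## 2 Problem Formulation

There are $K\ge2$ arms. A pull of arm $i$ returns a reward–cost pair $(r,c)\in[0,1]^2$ from a fixed distribution with means $\mu_i^r,\mu_i^c>0$. Different pulls are independent, but **the two coordinates of one pull may be dependent**. Put $\rho_i=\mu_i^r/\mu_i^c$ and $\Delta_i=\rho_1-\rho_i$. As in (1), the best arm is unique, and we order the arms so that $\rho_1>\rho_2\ge\dots\ge\rho_K$.

The budget $B$ is a positive integer. Play stops after the first round $\tau$ in which the total cost reaches $B$, and

$$\text{Regret}=R^*-\mathbb E\sum_{t=1}^{\tau}r_t,$$

where $R^*$ is the best expected reward achievable with known distributions. Withholding the last reward would change the regret by at most 1.

Let $T_i$ be the number of pulls of arm $i$ up to round $\tau$. Our algorithms do not use $B$ to choose arms, so we may let them run forever. Let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds, and let $M(T)=\sum_{i\ge2}N_i(T)$.

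In estimates, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend on the instance but not on $B$, $T$ or the sample size.

**Lemma 1.** *Every policy satisfies $\big|\text{Regret}-\sum_{i\ge2}\mu_i^c\Delta_i\mathbb ET_i\big|\le\rho_1$. Moreover, with $\mu^c_{\min}=\min_i\mu_i^c$,*

$$\mathbb EN_i(B)\le\mathbb ET_i\le\mathbb EN_i(\lceil2B/\mu^c_{\min}\rceil)+C.$$

This is a two-sided form of reductions in [Xia et al., 2015; 2017], proved in Appendix B.1. The two horizons differ by a constant factor, which changes $\ln T$ by only $O(1)$. It therefore suffices to study $\mathbb EN_i(T)$.

## 3 Budgeted Thompson Sampling

Fix an integer $g\ge1$ and let $\mathcal Z=\{0,\frac1g,\dots,1\}^2$. An observed pair is turned into a *symbol* in $\mathcal Z$ by rounding each coordinate to an adjacent grid point, independently and without bias. For BTS, $g=1$, and this is the Bernoulli trial of [Xia et al., 2015]. The variant, *Joint BTS*, may use any $g$.

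**Algorithm 1 (BTS and Joint BTS).** While budget remains:

1. For each arm $i$, draw a pair $(u,v)$ as follows, and set $\theta_i(t)=u/v$.
   - *BTS:* draw $u\sim Beta(S_i^r+1,F_i^r+1)$ and $v\sim Beta(S_i^c+1,F_i^c+1)$ independently. Here $S$ and $F$ count the ones and zeros among the arm's rounded rewards and costs.
   - *Joint BTS:* draw a distribution on $\mathcal Z$ from the Dirichlet law whose parameters are the arm's symbol counts plus one. Let $(u,v)$ be its mean.
2. Pull the arm with the largest $\theta_i(t)$, pay its cost, and record its symbol.

Both algorithms draw a parameter $w$ from a polytope $\Theta$ of some dimension $d$. For BTS, $w=(u,1-u,v,1-v)$ and $d=2$; we also write this point as $(u,v)$. For Joint BTS, $\Theta$ is the simplex of distributions on $\mathcal Z$. In both cases the coordinates of $w$ sum to at most 2, and the means $u(w),v(w)$ are nonnegative linear combinations of them.

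A distribution $Q$ on $\mathcal Z$ determines a point $x(Q)\in\Theta$, namely its marginals for BTS and $Q$ itself for Joint BTS. Let $P_i$ be the law of a symbol of arm $i$, and put $m_i=x(P_i)$. Then $u(m_i)=\mu_i^r$ and $v(m_i)=\mu_i^c$.

## 4 Regret Analysis

For $x,w\in\Theta$ and $\rho>0$, define

$$\psi(x,w)=\sum_jx_j\ln\frac{x_j}{w_j},\qquad H_\rho=\{w\in\Theta:u(w)\ge\rho v(w)\},\qquad J_\rho(x)=\min_{w\in H_\rho}\psi(x,w).$$

The regret is governed by the quantities

$$D_i=J_{\rho_1}(m_i),\qquad\Lambda=\sum_{i=2}^K\frac{\mu_i^c\Delta_i}{D_i},\qquad\kappa=\inf_{Q:\,J_{\rho_2}(x(Q))>0}\frac{\mathrm{KL}(Q\|P_1)}{J_{\rho_2}(x(Q))},\tag{2}$$

where $\kappa=\infty$ is allowed. For BTS, writing $\mathrm{kl}$ for the Bernoulli divergence,

$$D_i=\min\{\mathrm{kl}(\mu_i^r,u)+\mathrm{kl}(\mu_i^c,v):u,v\in[0,1],\ u\ge\rho_1v\}.$$

Call an instance *regular* if all coordinates of $m_i$ are positive for every $i\ge2$. For BTS this only says that the suboptimal arms have $\mu_i^r,\mu_i^c<1$. Finally, with $(r,c)$ drawn from arm 1, put

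$$q=\mathbb E[(1-r)c],\qquad q^*=\max\big\{v(1-\rho_2v):\ \mu_1^c\le v\le\min(1,\mu_1^r/\rho_2)\big\}.$$

**Theorem 2.** *For arbitrary reward–cost distributions on $[0,1]^2$, BTS satisfies the following.*

*(a) If $q<q^*$, then $\text{Regret}=\Lambda\ln B+O(\ln\ln B)$. If the instance is also regular, then*

$$\text{Regret}=\Lambda\Big(\ln B-\frac12\ln\ln B\Big)+O(1).\tag{3}$$

*(b) If $q=q^*$, then $\text{Regret}\le(\ln B)^{O(1)}$.*

*(c) If $q>q^*$, then $\frac12<\kappa<1$ and $\text{Regret}=B^{1-\kappa+o(1)}$.*

Note that $q=(1-\mu_1^r)\mu_1^c-\mathrm{Cov}(r,c)$, while the choice $v=\mu_1^c$ gives $q^*\ge(1-\mu_1^r)\mu_1^c+(\mu_1^c)^2\Delta_2$. So (a) applies whenever $\mathrm{Cov}(r,c)>-(\mu_1^c)^2\Delta_2$. This includes every instance covered by (1). Conversely, $q^*\to(1-\mu_1^r)\mu_1^c$ as $\rho_2\uparrow\rho_1$. Hence any negative covariance causes polynomial regret against a close enough competitor.

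**Theorem 3.** *Joint BTS, with its own $\Lambda$ from (2), has $\text{Regret}=\Lambda\ln B+O(\ln\ln B)$ on every instance. It satisfies (3) on every regular instance.*

Section 4.1 proves the logarithmic expansions when $\kappa>1$, and Section 4.2 treats $\kappa\le1$. Both theorems then follow from the next lemma, proved in Appendix B.5.

**Lemma 4.** *We have $\kappa>0$, and the infimum in (2) is attained if it is finite. For Joint BTS, $\kappa>1$. For BTS, $\kappa>\frac12$, and $\kappa-1$ has the same sign as $q^*-q$.*

We need some notation. Draw all observations and symbols of all arms in advance, and call this collection $\mathcal D$. Let $X_{i,n}\in\Theta$ be the point determined by the empirical law of the first $n$ symbols of arm $i$, with $X_{i,0}$ arbitrary. Let $\pi$ be the uniform probability on $\Theta$. Define:

- $G_{i,n}(\rho)$, the posterior probability of $H_\rho$ after these $n$ symbols;
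- $V_{i,n}(\rho)$, the number of rounds $t$ with $N_i(t-1)=n$ and $\max_k\theta_k(t)<\rho$;
- $U(\rho)$, the number of all rounds with $\max_k\theta_k(t)<\rho$, so that $U(\rho)=\sum_nV_{i,n}(\rho)$ for any $i$;
- $A_{i,n}(T,\rho)$, the indicator that pull $n+1$ of arm $i$ occurs in a round $t\le T$ with $\theta_i(t)\ge\rho$.

The following lemmas are proved in Appendices B.2–B.4.

**Lemma 5.** *(i) $J_\rho$ is finite, convex and continuous on $\Theta$, and vanishes exactly on $H_\rho$.*

*(ii) $0\le J_{\rho+h}-J_\rho\le4h$ for $0\le h\le\frac12$.*

*(iii) If $J_\rho(x)>0$ and $\rho'>\rho$, then $J_{\rho'}(x)>J_\rho(x)$.*

**Lemma 6.** *Write $G=G_{i,n}(\rho)$ and $J=J_\rho(X_{i,n})$.*

*(i) $e^{-2}\pi(H_\rho)(n+1)^{-d}e^{-nJ}\le G\le(n+1)^de^{-nJ}$.*

*(ii) On a regular instance, for $i\ge2$, there is a neighborhood of $(m_i,\rho_1)$ such that $c\le\sqrt n\,e^{nJ}G\le C$ whenever $n\ge1$ and $(X_{i,n},\rho)$ lies in it.*

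*(iii) Let $0<\varepsilon\le1$. If $\rho\ge\rho_i+\varepsilon$, then $\mathbb EG\le C(n+1)^de^{-cn\varepsilon^2}$. If $\rho\le\rho_i-\varepsilon$, the same bound holds for $\mathbb E[1-G]$. The constants do not depend on $\varepsilon$ or $\rho$.*

**Lemma 7.** *Write $V=V_{i,n}(\rho)$ and $G=G_{i,n}(\rho)$. Then $\mathbb E[V\mid\mathcal D]\le(1-G)/G$. For $p>0$, $\mathbb E[V^p\mid\mathcal D]\le C_p(1-G)G^{-p}$, where $C_p$ is nondecreasing in $p$.*

### 4.1 Analysis for the Logarithmic Regime

The idea is that arm $i$ is pulled until $G_{i,n}(\rho_1)$ falls to about $1/T$. The quantity $-\ln G_{i,n}(\rho_1)$ is close to $\frac12\ln n$ plus a random walk with drift $D_i$. So $N_i(T)$ is close to the time at which this walk reaches $\ln T-\frac12\ln\ln T$. We make this precise in five steps, with $T$ large throughout.

***Step 1:** Bound a moment of $M(T)$.*

Let $0<h\le\frac12\min(1,\Delta_2)$ and $\rho=\rho_2+h$. If the pulled arm has a sample below $\rho$, then so does every arm. Hence

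$$M(T)\le\min\{T,U(\rho)\}+\sum_{i\ge2}\sum_{n<T}A_{i,n}(T,\rho).\tag{4}$$

A union bound over rounds gives, for any level $\rho'$,

$$\mathbb E[A_{i,n}(T,\rho')\mid\mathcal D]\le\min\{1,TG_{i,n}(\rho')\}.\tag{5}$$

Take finite exponents $0<p<p'\le\kappa$. By (2), $p'J_{\rho_2}(x(Q))\le\mathrm{KL}(Q\|P_1)$ for all $Q$. Sum over the possible empirical laws $Q$, using Fact 2 of Appendix A and Lemmas 6(i) and 5(ii):

$$\mathbb E\big[G_{1,n}(\rho)^{-p'}\big]\le C(n+1)^{dp'}\sum_Qe^{-n\mathrm{KL}(Q\|P_1)+np'(J_{\rho_2}(x(Q))+4h)}\le C(n+1)^Ce^{4p'hn}.$$

By Lemma 6(iii), $\mathbb E[1-G_{1,n}(\rho)]\le Ce^{-c_0n}$, with $c_0>0$ independent of $h$. Since $0\le1-G\le1$, Hölder's inequality gives

$$\mathbb E[(1-G)G^{-p}]\le(\mathbb E[1-G])^{1-p/p'}(\mathbb E[G^{-p'}])^{p/p'}.$$

Lemma 7 now yields

$$\mathbb E\big[V_{1,n}(\rho)^p\big]\le C(n+1)^C\exp\{-n[c_0(1-p/p')-4ph]\},\tag{6}$$

where $C$ depends on $p'$ but not on $p$ or $h$. So far $\kappa$ was arbitrary.

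For the rest of this subsection assume $\kappa>1$. Fix $1<p<p'\le\kappa$, and fix $h$ so small that the bracket in (6) is positive. Minkowski's inequality gives $\|U(\rho)\|_p<\infty$. By (5) and Lemma 6(iii),

$$\mathbb EA_{i,n}(T,\rho')\le CTe^{-c_1n}\qquad(i\ge2,\ \rho'\ge\rho_2+h).\tag{7}$$

The $A_{i,n}$ are indicators, so their sum over $n\ge c_1^{-1}\ln T$ has bounded $L^p$ norm, again by Minkowski's inequality. With $C_1=K/c_1$, (4) gives

$$\sup_T\big\|(M(T)-C_1\ln T)^+\big\|_p<\infty.\tag{8}$$

***Step 2:** Approximate the posterior tail of arm $i$ by a random walk.*

Fix $i\ge2$ and write $m=m_i$. Let $w^*$ attain $J_{\rho_1}(m)$, and put

$$\ell(x)=\sum_{j:\,m_j>0}x_j\ln(m_j/w_j^*).$$

Let $F$ be the face of $\Theta$ on which $x_j=0$ whenever $m_j=0$. It contains every $X_{i,n}$ with $n\ge1$, and $m$ lies in its relative interior. On $F$ we have $\psi(x,w^*)=\ell(x)+\psi(x,m)$ and $\psi(x,m)\le\sum_{j:\,m_j>0}(x_j-m_j)^2/m_j$.

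Thus $f=J_{\rho_1}-\ell$ is convex on $F$, with $f(m)=0$ and $f(x)\le C_2|x-m|^2$. For small $s>0$, convexity gives

$$0\le sf(x)+f(m-s(x-m))\le sf(x)+O(s^2).$$

Hence $f\ge0$, that is,

$$\ell(x)\le J_{\rho_1}(x)\le\ell(x)+C_2|x-m|^2\qquad(x\in F).\tag{9}$$

As $\ell$ is linear, $S_n=n\ell(X_{i,n})$ is a random walk. Its increments have mean $\ell(m)=D_i>0$ and absolute value at most some $\xi$. Let $\sigma(y)=\min\{n\ge0:S_n\ge y\}$.

Choose $\beta>0$ with $\beta\xi\le\frac12$ and $\beta\max_\Theta J_{\rho_1+1}\le\frac14$. Choose $\beta'>\max(\beta,2/D_i,2/c_1)$. Set

$$n_0=\lceil\beta\ln T\rceil,\qquad n_1=\lceil\beta'\ln T\rceil,\qquad\rho^\pm=\rho_1\pm\frac1{\ln T},\qquad Y=\max_{n_0\le n\le n_1}n|X_{i,n}-m|^2.$$

Since $n_1/n_0$ is bounded, Fact 1 gives $\mathbb P\{Y>y\}\le Ce^{-cy}$. So for any fixed $\delta>0$, the event $\mathcal F=\{Y\le\delta\ln T\}$ fails with probability at most $CT^{-c}$. On a regular instance, take $\delta$ so small that Lemma 6(ii) applies on $\mathcal F$ for $n_0\le n\le n_1$.

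Define

$$\overline L=\underline L=\ln T-\tfrac12\ln\ln T$$

on regular instances. Otherwise let $\overline L=\ln T+d\ln\ln T$ and $\underline L=\ln T-d\ln\ln T$.

For $n\le n_1$, Lemma 5(ii) gives $n|J_{\rho^\pm}-J_{\rho_1}|\le C$. By Lemma 6(i)–(ii) and (9), on $\mathcal F$ and for $n_0\le n\le n_1$,

$$TG_{i,n}(\rho^-)\le Ce^{\overline L-S_n},\qquad TG_{i,n}(\rho^+)\ge ce^{\underline L-S_n-C_2Y}.\tag{10}$$

***Step 3:** Locate the samples of arm 1.*

Choose $\eta\in(0,\frac12)$ with $C_1\eta<\beta$, and put $t_0=\lceil T^\eta\rceil$. Define

$$\mathcal E=\{M(T)\le t_0/2\}\cap\{\rho^-\le\theta_1(t)<\rho^+\text{ for all }t_0<t\le T\}.$$

By (8) and Markov's inequality, the first event fails with probability $O(T^{-\eta}\ln T)$. When it holds, $N_1(t-1)\ge t_0/2$ for all $t>t_0$. Apply Lemma 6(iii) with a union bound over $t$ and over the value of $N_1(t-1)$:

$$\mathbb P\{\mathcal E^c\}\le CT^{-\eta}\ln T+CT^{d+2}e^{-ct_0/\ln^2T}\le T^{-\eta/2}.\tag{11}$$

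***Step 4:** Bound $\mathbb EN_i(T)$ from above.*

On $\mathcal E$, a pull of arm $i$ after round $t_0$ requires $\theta_i(t)\ge\rho^-$. Therefore

$$N_i(T)\le n_0+(M(t_0)-n_0)^++M(T)\mathbf 1\{\mathcal E^c\}+\sum_{n\ge n_0}A_{i,n}(T,\rho^-).$$

The second term has bounded mean by (8), because $C_1\ln t_0\le n_0$. The third has mean $o(1)$ by (8), (11) and Hölder's inequality.

In the last sum, the terms with $n>n_1$ contribute $o(1)$ by (7). The others contribute at most $(n_1+1)\mathbb P\{\mathcal F^c\}=o(1)$ outside $\mathcal F$. On $\mathcal F$ we use (5) and (10), and obtain

$$\mathbb EN_i(T)\le C+\mathbb E\Big[n_0+\sum_{n\ge n_0}\min\{1,Ce^{\overline L-S_n}\}\Big].$$

We always have $\sigma(\overline L)\ge\overline L/\xi\ge n_0$. So the bracket is at most

$$\sigma(\overline L)+C\sum_{n\ge\sigma(\overline L)}\min\{1,e^{\overline L-S_n}\}.$$

By Fact 4(i) and (iv),

$$\mathbb EN_i(T)\le\overline L/D_i+C.\tag{12}$$

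***Step 5:** Bound $\mathbb EN_i(T)$ from below.*

Let $\sigma_k=\sigma(\underline L-k)$ for $0\le k\le\lceil\underline L\rceil$. These times are determined by $\mathcal D$, and the last one is 0.

On $\mathcal E$, arm 1 is pulled in at least $T/2$ of the rounds in $(t_0,T]$, and in those rounds all samples are below $\rho^+$. If also $N_i(T)<\sigma_k$, it follows that $\sum_{n<\sigma_k}V_{i,n}(\rho^+)\ge T/2$. By Lemma 7 and Markov's inequality,

$$\mathbb P\{\mathcal E,\ N_i(T)<\sigma_k\mid\mathcal D\}\le\frac2T\sum_{n<\sigma_k}\frac1{G_{i,n}(\rho^+)}.\tag{13}$$

By Lemma 6(i) and the choice of $\beta$, the terms with $n<n_0$ contribute at most $CT^{-1/2}$ to the right side.

Now consider the event $\mathcal F\cap\{\sigma_0\le n_1\}\cap\{C_2Y\le k/2\}$, which is determined by $\mathcal D$. Fact 1 gives $\mathbb P\{\sigma_0>n_1\}\le\mathbb P\{S_{n_1}<\ln T\}\le T^{-c}$. So this event fails with probability at most $C(T^{-c}+e^{-ck})$. On it, (10) bounds the contribution of the remaining terms of (13) by

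$$Ce^{k/2-\underline L}\sum_{n<\sigma_k}e^{S_n},$$

whose mean is at most $Ce^{-k/2}$ by Fact 4(iii). Using (11) and $k\le\ln T+1$, we conclude that

$$\mathbb P\{N_i(T)<\sigma_k\}\le Ce^{-ck}.$$

Finally,

$$(\sigma_0-N_i(T))^+\le\sum_{k<\lceil\underline L\rceil}(\sigma_k-\sigma_{k+1})\mathbf 1\{N_i(T)<\sigma_k\}.$$

By the Cauchy–Schwarz inequality and Fact 4(ii), the right side has bounded mean. Fact 4(i) then gives

$$\mathbb EN_i(T)\ge\underline L/D_i-C.\tag{14}$$

Together with Lemmas 1 and 4, (12) and (14) prove Theorem 2(a) and Theorem 3. ∎

### 4.2 Analysis for the Critical and Polynomial Regimes

Now let $\kappa\le1$. Suppose the first $n$ symbols of arm 1 have empirical law $Q$. This has probability about $e^{-n\mathrm{KL}(Q\|P_1)}$, and it excludes arm 1 for about $e^{nJ_{\rho_2}(x(Q))}$ rounds. When $\kappa<1$, the length of the exclusion outweighs its rarity.

***Step 1:** Bound $\mathbb EM(T)$ from above.*

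Apply (6) with $p'=\kappa$, $p=\kappa(1-1/\ln T)$ and $h=c_0/(8\ln T)$. The bracket there is at least $c_0/(2\ln T)$. As $p\le1$,

$$\mathbb E[U(\rho)^p]\le\sum_n\mathbb E[V_{1,n}(\rho)^p]\le(\ln T)^C.$$

Also $\min\{T,U\}\le T^{1-p}U^p\le eT^{1-\kappa}U^p$. By (5) and Lemma 6(iii), the double sum in (4) has mean at most

$$K\sum_{n<T}\min\{1,CT^{d+1}e^{-cnh^2}\}=O(\ln^3T).$$

Hence

$$\mathbb EM(T)\le T^{1-\kappa}(\ln T)^C.\tag{15}$$

***Step 2:** Bound $\mathbb EM(T)$ from below.*

Let $Q$ attain $\kappa$ and put $J=J_{\rho_2}(x(Q))$, so that $\mathrm{KL}(Q\|P_1)=\kappa J$. Fix $0<h<\min(\frac12,\rho_2,J/6)$, and now let $\rho=\rho_2-h$.

By Lemma 6(iii), $\sum_n(1-G_{2,n}(\rho))<\infty$ almost surely. Each $G_{2,n}(\rho)$ is positive, so

$$W=\sum_n\frac{1-G_{2,n}(\rho)}{G_{2,n}(\rho)}$$

is almost surely finite. It is independent of the data of arm 1. Fix an integer $l$ with $\mathbb E\min\{1,W/l\}\le\frac14$. Lemma 7, applied to arm 2, gives

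$$\mathbb P\{U(\rho)>l\mid\text{data of arm 1}\}\le\tfrac14.$$

Let $n=\lceil\ln T/(J-6h)\rceil$. Choose empirical laws $Q_n\to Q$ of $n$ symbols, supported within the support of $Q$. Let $\mathcal A$ be the event that the first $n$ symbols of arm 1 have empirical law $Q_n$. By Fact 2, $\mathbb P\{\mathcal A\}=e^{-n(\kappa J+o(1))}$.

On $\mathcal A$, $X_{1,k}\to x(Q)$ uniformly over $n\le k\le n+l$. For these $k$ and large $T$, Lemmas 5 and 6(i) give

$$G_{1,k}(\rho)\le(n+l+1)^de^{-n(J-5h)}\le\frac1{4T}.$$

So, given $\mathcal A$, with probability at least $\frac12$ both of the following hold:

- $U(\rho)\le l$;
- $\theta_1(t)<\rho$ in every round $t\le T$ with $n\le N_1(t-1)\le n+l$.

In that case $N_1(T)\le n+l$, since otherwise pulls $n+1,\dots,n+l+1$ of arm 1 would all be counted by $U(\rho)$. Thus

$$\mathbb EM(T)\ge\tfrac12\mathbb P\{\mathcal A\}(T-n-l)=T^{1-\kappa J/(J-6h)+o(1)}.$$

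As $h$ is arbitrarily small, $\mathbb EM(T)\ge T^{1-\kappa-o(1)}$. With (15) and Lemmas 1 and 4, this proves Theorem 2(b) and (c). ∎

We close with a comparison, proved in Appendix B.6. Call a policy *consistent* on a class if its regret is $o(B^\alpha)$ for every $\alpha>0$ on every instance of the class.

**Remark 8.** *(i) For BTS, $\Lambda\le\sum_{i\ge2}(1+\rho_1^2)/(2\mu_i^c\Delta_i)$. This is less than a quarter of the coefficient in (1), for every $\gamma$.*

*(ii) A policy that is consistent on independent Bernoulli arms has $\liminf\text{Regret}/\ln B\ge\Lambda$ on them, with the $\Lambda$ of BTS. The same holds for arbitrary laws on $\mathcal Z$, with the $\Lambda$ of Joint BTS. So each algorithm is asymptotically optimal on its class.*

*(iii) A policy that attains the constant of BTS on a regular independent Bernoulli instance cannot be consistent on all laws on $\{0,1\}^2$.*

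## 5 A Numerical Example

The values below are computed from Theorem 2, not simulated. Take two Bernoulli arms with mean reward and cost $(0.5,0.5)$ and $(0.45,0.5)$. Then

$$D_2=\mathrm{kl}(0.45,0.475)+\mathrm{kl}(0.5,0.475)\approx0.002507,\qquad\Lambda\approx19.9.$$

The coefficient in (1) exceeds 160.

If the reward and cost of arm 1 have correlation $\chi$, then $q=(1-\chi)/4$ and $q^*=5/18$. So (3) holds for $\chi>-\frac19$, and the regret is polynomial for $\chi<-\frac19$.

For $\chi=-1$, taking $Q$ to be the point mass at $(0,1)$ gives $\kappa\le\ln2/\ln(4\rho_2)<0.55$. The regret then eventually exceeds $B^{0.45}$. Letting $\rho_2\uparrow1$ shows that the bound $\kappa>\frac12$ is sharp.

## 6 Conclusion and Future Work

We have found the regret of BTS up to an additive constant on regular instances with $q<q^*$, and its exact exponent when $q>q^*$. A joint posterior removes the polynomial regime.

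Three questions remain. (1) At $q=q^*$ we give only a polylogarithmic upper bound. (2) We have not tracked how the $O(1)$ term depends on the instance. (3) Rounding discards information, so for laws outside the grid our constants are exact for these algorithms but need not be optimal among all policies.

## A Appendix: Some Important Facts

**Fact 1 (maximal Azuma–Hoeffding inequality).** If a martingale $Z_k$ starts at 0 and has increments in $[-\xi,\xi]$, then $\mathbb P\{\max_{k\le n}|Z_k|\ge y\}\le2e^{-y^2/(2n\xi^2)}$ for $y\ge0$.

**Fact 2 ([Cover and Thomas, 2006], Chapter 11).** A sample of size $n$ from a law $P$ on $\mathcal Z$ has at most $(n+1)^{|\mathcal Z|}$ possible empirical laws. Each such law $Q$ has probability between $(n+1)^{-|\mathcal Z|}e^{-n\mathrm{KL}(Q\|P)}$ and $e^{-n\mathrm{KL}(Q\|P)}$. Pinsker's inequality gives $\mathrm{kl}(y,z)\ge2(y-z)^2$, and $\psi(x,w)\ge\frac12|x-w|^2$ in the Euclidean norm.

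**Fact 3.** Given $X_{i,n}=x$, the posterior has density $\omega_n(x)e^{-n\psi(x,w)}$ with respect to $\pi$, where $1\le\omega_n(x)\le(n+1)^d$. If $n\ge1$ and the coordinates of $x$ are bounded away from 0, then $cn^{d/2}\le\omega_n(x)\le Cn^{d/2}$.

*Proof.* On a simplex with $k$ coordinates, the Dirichlet density has this form, with $\omega_n(x)$ equal to $\binom{n+k-1}{k-1}$ times the multinomial probability of the counts $nx$ under $x$. This is at most $(n+1)^{k-1}$. By Stirling's formula it has order $n^{(k-1)/2}$ away from the boundary. It is at least 1 because $e^{-n\psi}\le1$. For BTS, multiply two such densities with $k=2$. ∎

**Fact 4.** Let $S_n$ be a random walk from 0 with i.i.d. increments in $[-\xi,\xi]$ of mean $D>0$. Let $\sigma(y)=\min\{n\ge0:S_n\ge y\}$. Uniformly over $y\ge0$:

- (i) $y/D\le\mathbb E\sigma(y)\le(y+\xi)/D$;
- (ii) $\mathbb E[(\sigma(y)-\sigma(y-1))^2]\le C$;
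- (iii) $\mathbb E\sum_{n<\sigma(y)}e^{S_n}\le Ce^y$, which holds trivially for $y<0$ too;
- (iv) $\mathbb E\sum_{n\ge\sigma(y)}\min\{1,e^{y-S_n}\}\le C$.

*Proof.* By Fact 1, $\mathbb P\{S_n\le nD/2\}\le2e^{-cn}$, so each $\sigma(y)$ has an exponential tail. Part (i) is Wald's identity with $y\le S_{\sigma(y)}\le y+\xi$. By the strong Markov property, $\sigma(y)-\sigma(y-1)$ is stochastically at most $\sigma(1)$, which gives (ii).

For (iii), let $\phi=\mathbb Ee^{S_1}\ge e^D>1$. Optional stopping gives

$$(\phi-1)\,\mathbb E\sum_{n<\sigma(y)\wedge l}e^{S_n}=\mathbb Ee^{S_{\sigma(y)\wedge l}}-1\le e^{y+\xi},$$

and we let $l\to\infty$. By the strong Markov property again, the mean in (iv) is at most $\sum_n\mathbb E\min\{1,e^{-S_n}\}\le\sum_n(2e^{-cn}+e^{-nD/2})$. ∎

## B Appendix: Omitted Proofs

### B.1 Proof of Lemma 1

Costs are at most 1, so $\tau\ge B$. Each cost has conditional mean at least $\mu^c_{\min}$. By Fact 1, $\mathbb P\{\tau>t\}\le2e^{-ct}$ for $t\ge T'=\lceil2B/\mu^c_{\min}\rceil$. The second claim now follows from

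$$N_i(B)\le T_i\le N_i(T')+(\tau-T')^+.$$

By optional stopping, the expected total reward is $\sum_i\mu_i^r\mathbb ET_i$ and the expected total cost is $\sum_i\mu_i^c\mathbb ET_i$. Hence

$$\mathbb E[\text{reward}]=\rho_1\mathbb E[\text{cost}]-\sum_{i\ge2}\mu_i^c\Delta_i\mathbb ET_i.$$

The total cost lies in $[B,B+1]$. Applying the identity to all policies, including the one that always pulls arm 1, shows that $\rho_1B\le R^*\le\rho_1(B+1)$. The first claim follows. ∎

### B.2 Proof of Lemma 5

Since $\sum_jx_j\le2$, all $x,w,w'\in\Theta$ and $0\le h<1$ satisfy

$$\psi(x,(1-h)w+hw')\le\psi(x,w)-2\ln(1-h).\tag{16}$$

(i) The function $\psi$ is jointly convex, lower semicontinuous, nonnegative, and zero only when $x=w$. The set $H_\rho$ is compact and convex, and it contains a point $w'$ with positive coordinates. This gives attainment of the minimum and every claim except continuity.

By (16) and the convexity of $H_\rho$, $J_\rho$ is the uniform limit, as $h\downarrow0$, of the functions $x\mapsto\min_{w\in H_\rho}\psi(x,(1-h)w+hw')$. Each of these is continuous, so $J_\rho$ is continuous.

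(ii) The first inequality holds because $H_{\rho+h}\subset H_\rho$. For the second, take $w'$ with $u(w')=1$ and $v(w')=0$. If $w\in H_\rho$, then $(1-h)w+hw'\in H_{\rho+h}$. Now use (16) and $-2\ln(1-h)\le4h$.

(iii) Since $x\notin H_\rho$, we have $v(x)>0$. Let $w$ attain $J_{\rho'}(x)$. As $\psi(x,w)<\infty$, also $v(w)>0$, and so $u(w)>\rho v(w)$. For small $h>0$, the point $(1-h)w+hx$ therefore lies in $H_\rho$. Convexity gives $J_\rho(x)\le(1-h)J_{\rho'}(x)$. ∎

### B.3 Proof of Lemma 6

Write $x=X_{i,n}$ and $f=\psi(x,\cdot)$, and let $w^*$ minimize $f$ on $H_\rho$.

(i) The upper bound is immediate from Fact 3, and the lower bound is trivial for $n=0$. For $n\ge1$, put $h=1/(n+1)$. The set $(1-h)w^*+hH_\rho$ lies in $H_\rho$ and has measure $h^d\pi(H_\rho)$. On it, $nf\le nJ+2$ by (16). Apply Fact 3.

(ii) Take a compact neighborhood on which all $x_j\ge c$ and $u(x)-\rho v(x)\le-c$. All constants below are uniform on it.

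Since $J$ is bounded there, all coordinates of $w^*$ are bounded away from 0. Also $|w^*-x|\ge c$. The Hessian of $f$ is $\mathrm{diag}(x_j/w_j^2)$. It is bounded below by $c$ throughout the relative interior of $\Theta$, and bounded above near $w^*$.

The point $w^*$ is in the relative interior of $\Theta$ and is not the unconstrained minimizer $x$. So it lies on the hyperplane $u=\rho v$, and the gradient of $f$ within $\Theta$ at $w^*$ is $\lambda\nu$, where $\nu$ is the unit normal pointing into $H_\rho$ and $0\le\lambda\le C$. By convexity and Pinsker's inequality,

$$\lambda|x-w^*|\ge f(w^*)-f(x)\ge\tfrac12|x-w^*|^2,$$

so $\lambda\ge c$.

Write points of $H_\rho$ as $w=w^*+s\nu+y$, with $s\ge0$ and $y$ in the $(d-1)$-dimensional space orthogonal to $\nu$. Taylor's theorem gives $f(w)-J\ge c(s+|y|^2)$ on $H_\rho$. It also gives $f(w)-J\le C(s+|y|^2)$ on a set $\{0\le s\le c,\ |y|\le c\}$ contained in $H_\rho$. Hence $\int_{H_\rho}e^{-nf}d\pi$ lies between constant multiples of

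$$n^{-1}\,n^{-(d-1)/2}\,e^{-nJ}.$$

Multiplying by $\omega_n(x)$, which has order $n^{d/2}$, proves the claim.

(iii) The ratio $u/v$ is Lipschitz near $m_i$. So a draw $w$ with $|u(w)/v(w)-\rho_i|\ge\varepsilon$ requires $|X_{i,n}-m_i|\ge c\varepsilon$ or $|w-X_{i,n}|\ge c\varepsilon$. The first event has probability at most $Ce^{-cn\varepsilon^2}$ by Fact 1. The second has probability at most $(n+1)^de^{-cn\varepsilon^2}$ by Fact 3 and Pinsker's inequality. ∎

### B.4 Proof of Lemma 7

Condition on $\mathcal D$, and in each round reveal the sample of arm $i$ last. Call a round a *trial* if $N_i(t-1)=n$ and all other samples are below $\rho$. In a trial, $\theta_i(t)\ge\rho$ has conditional probability $G$. If this happens, arm $i$ is pulled and no further trials occur.

Every round counted by $V$ is a failed trial. So $V$ is stochastically at most a variable $\Gamma$ with $\mathbb P\{\Gamma\ge l\}=(1-G)^l$, whose mean is $(1-G)/G$.

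In turn, $\Gamma$ is stochastically at most $Z/G$, with $Z$ standard exponential. By lack of memory,

$$\mathbb E\Gamma^p=(1-G)\,\mathbb E(1+\Gamma)^p\le(1-G)G^{-p}\,\mathbb E(1+Z)^p.\qquad∎$$

### B.5 Proof of Lemma 4

*Attainment.* Suppose $\kappa<\infty$. The laws $Q\ll P_1$ with $u(x(Q))\le\rho_2v(x(Q))$ form a nonempty compact set that excludes $P_1$. On it, $J_{\rho_2}(x(Q))/\mathrm{KL}(Q\|P_1)$ is continuous, and its maximum is $1/\kappa$. So $\kappa$ is positive and attained. Applying Lemma 5(iii) at the minimizer gives, for $\alpha>0$:

$$\text{if some }\rho>\rho_2\text{ has }\mathrm{KL}(Q\|P_1)\ge\alpha J_\rho(x(Q))\text{ for all }Q,\text{ then }\kappa>\alpha.\tag{17}$$

*General bounds.* For Joint BTS, $\mathrm{KL}(Q\|P_1)=\psi(Q,m_1)\ge J_{\rho_1}(Q)$, so $\kappa>1$. For BTS, $\mathrm{KL}(Q\|P_1)$ is at least the divergence of either marginal. It is therefore at least $\frac12\psi(x(Q),m_1)\ge\frac12J_{\rho_1}(x(Q))$, so $\kappa>\frac12$.

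It remains to locate the threshold for BTS. Write $a=\mu_1^r$ and $b=\mu_1^c$, and let $(r,c)$ now denote a symbol. The two roundings are conditionally independent, so $P_1(0,1)=q$.

***Step A:** $q\le q^*$ implies $\kappa\ge1$, and $q<q^*$ implies $\kappa>1$.*

Suppose $\rho$ and $v$ satisfy $b\le v\le1$, and that $u=\rho v$ satisfies $u\le a$, $u<1$ and $q\le(1-u)v$. We claim that $\mathrm{KL}(Q\|P_1)\ge J_\rho(x(Q))$ for every $Q$.

Let $Q$ have means $(y,z)$. Let $f_1(r)$ be the likelihood ratio of $\mathrm{Ber}(\min(y,u))$ to $\mathrm{Ber}(u)$. Let $f_2(c)$ be that of $\mathrm{Ber}(\max(z,v))$ to $\mathrm{Ber}(v)$, with $f_2\equiv1$ if $v=1$. Both are nonnegative, $f_1$ is nonincreasing, and $f_2$ is nondecreasing. So $f=f_1f_2$ is a nonnegative combination of the functions

$$1,\qquad1-r,\qquad c,\qquad(1-r)c.$$

Their means under $P_1$ are $1,\ 1-a,\ b,\ q$. These are at most their means $1,\ 1-u,\ v,\ (1-u)v$ under $\mathrm{Ber}(u)\otimes\mathrm{Ber}(v)$, under which $f$ has mean 1. Hence $\mathbb E_{P_1}f\le1$. Jensen's inequality now gives

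$$\mathrm{KL}(Q\|P_1)\ge\mathbb E_Q\ln f=\mathrm{kl}(y,\max(y,u))+\mathrm{kl}(z,\min(z,v))\ge J_\rho(y,z),$$

because $(\max(y,u),\min(z,v))\in H_\rho$. This proves the claim.

If $q\le q^*$, apply the claim with $\rho=\rho_2$ and the maximizing $v$; here $u<1$ because $q^*>0$. This gives $\kappa\ge1$. If $q<q^*$, the continuity of $q^*$ in $\rho_2$ lets us apply it with some $\rho>\rho_2$. Then (17) gives $\kappa>1$.

***Step B:** $q\ge q^*$ implies $\kappa\le1$, and $q>q^*$ implies $\kappa<1$.*

Write $\rho=\rho_2$ and $J=J_\rho$. It suffices to find $Q$ with $J(x(Q))>0$ and $\mathrm{KL}(Q\|P_1)\le J(x(Q))$, with strict inequality when $q>q^*$. On $[0,1]$, the concave function $v(1-\rho v)$ peaks at $v_0=\min(1,\frac1{2\rho})$. There are three cases.

*(Case i) $b\le v_0\le a/\rho$.* Here $q^*=\max_{(u,v)\in H_\rho}(1-u)v=e^{-J(0,1)}<1$. The point mass at $(0,1)$ has divergence $\ln(1/q)$ from $P_1$, so it is a suitable $Q$.

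*(Case ii) $v_0<b$.* Put $u=\rho b\in(\frac12,1)$, so that $q^*=b(1-u)$. Then

$$a'=P_1(r=1\mid c=1)=1-q/b\le u.$$

Let $y=\min(a',2u-1)$ and $Q=\mathrm{Ber}(y)\otimes\delta_1$. Then $\mathrm{KL}(Q\|P_1)=\mathrm{kl}(y,a')+\ln(1/b)$. On the other hand,

$$J(y,1)\ge\min_{0<s\le1}\Big\{\mathrm{kl}(y,s)+\ln\frac\rho s\Big\}\ge\mathrm{kl}\Big(y,\frac{1+y}2\Big)+\ln\frac1b>0,$$

since the minimum is attained at $s=(1+y)/2\le u$.

We have $y\le a'\le(1+y)/2$, and the last inequality is strict if $q>q^*$. As $\mathrm{kl}(y,\cdot)$ is strictly increasing on $[y,1)$, this $Q$ is suitable.

*(Case iii) $v_0>a/\rho$.* Put $v=a/\rho<1$. Here $a<\frac12$ and $q^*=(1-a)v$. Then

$$b'=P_1(c=1\mid r=0)=q/(1-a)\ge v.$$

Let $z_0=v+(1-v)a/(1-a)$, which lies in $(v,1)$. The convex function $s\mapsto-\ln(1-\rho s)+\mathrm{kl}(z_0,s)$ has derivative zero at $s=v$. Hence

$$J(0,z_0)=-\ln(1-a)+\mathrm{kl}(z_0,v)>0.$$

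Let $z=\max(b',z_0)$ and $Q=\delta_0\otimes\mathrm{Ber}(z)$. The function $J(0,\cdot)$ is convex, nonnegative and zero at 0, so $J(0,z)\ge J(0,z_0)$. Also

$$\mathrm{KL}(Q\|P_1)=-\ln(1-a)+\mathrm{kl}(z,b').$$

If $b'\ge z_0$, the last term is zero. Otherwise $v\le b'<z_0=z$, so the last term is at most $\mathrm{kl}(z_0,v)$, strictly if $q>q^*$. Thus $Q$ is suitable. ∎

### B.6 Proof of Remark 8

(i) The distance in the plane from $(\mu_i^r,\mu_i^c)$ to $\{u\ge\rho_1v\}$ is $\mu_i^c\Delta_i/\sqrt{1+\rho_1^2}$. Pinsker's inequality gives $D_i\ge2(\mu_i^c\Delta_i)^2/(1+\rho_1^2)$. Finally, $1+\rho_1^2<(1+\rho_1)^2$.

(ii) This is the standard argument of [Lai and Robbins, 1985], included for completeness. Fix $i\ge2$ and $h>0$. Replace arm $i$ by the member of the class whose parameter attains $J_{\rho_1+h}(m_i)$. Arm $i$ is then the unique best arm.

By consistency, Lemma 1 and $\tau\ge B$, the event $\{T_i<B/2\}$ has probability $1-o(1)$ in the original instance and at most $B^{-1+o(1)}$ in the new one. The chain rule and the data-processing inequality give

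$$J_{\rho_1+h}(m_i)\,\mathbb ET_i\ge(1-o(1))\ln B.$$

Let $h\downarrow0$, and use Lemmas 5(ii) and 1.

(iii) Let $w$ be the unique minimizer of $\mathrm{KL}(P_i\|w)$ over all laws on $\{0,1\}^2$ with $u(w)\ge\rho_1v(w)$. By regularity it has full support. The Lagrange condition reads

$$P_i(r,c)/w(r,c)=\alpha-\lambda(r-\rho_1c),$$

and $\lambda\ne0$ because $w\ne P_i$. This $2\times2$ table has determinant $\lambda^2\rho_1\ne0$. Since $P_i$ is a product law, $w$ is not one.

Hence $D_i$ for Joint BTS with $g=1$ is strictly smaller than $D_i$ for BTS. By (ii), every policy that is consistent on all laws on $\{0,1\}^2$ has a strictly larger constant than BTS on this instance. ∎
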